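\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\w}{\mathrm{w}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[Minimal Cubature Rules with Unprescribed Poles]
{Minimal Cubature Rules for Unitary Ensembles with Poles on Unprescribed Coordinate Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 65D32; Secondary 05E05, 15B52, 41A55}
\keywords{cubature rules, lower bounds, rational functions, random matrices, Schur polynomials}


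\begin{abstract}
We determine the least number of nodes needed to integrate symmetric rational functions of $n$ variables exactly against a unitary ensemble on a bounded interval, when the numerator has a given degree in each variable and the poles lie on coordinate hyperplanes at $d$ unprescribed positions outside the interval. The nodes are fixed, whereas the weights may depend on the poles and need not be positive. For $d\leq n$ and growing degree, the minimum is asymptotic to $2^d$ times the Gaussian number of nodes. For the orthogonal and the compact symplectic groups of rank $n\geq 2$ we obtain rules in closed form, which are minimal if $d\leq 2$ and asymptotically minimal if $d\leq n$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
The least number of nodes of a cubature rule of given degree is known for very few families of weight functions in several variables \cite{dun-xu:orthogonal,xu:minimal}. One such family consists of the densities of unitary random matrix ensembles, for which the integral takes the form
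\begin{equation}\label{integral}
\cI (R):=\frac{1}{n!}\int_a^b\cdots\int_a^b R(\bx)\prod_{1\leq j<k\leq n}(x_j-x_k)^2\prod_{1\leq j\leq n}\w(x_j)\,\dd x_1\cdots \dd x_n .
\end{equation}
Let $\mathbb{P}^{(D,n)}$ be the space of complex symmetric polynomials in $\bx=(x_1,\ldots,x_n)$ whose degree in each variable does not exceed $D$. A rule for $\cI$ that is exact on this space needs at least
\begin{equation}\label{gauss-count}
G(D):=\binom{\lfloor D/2\rfloor+n}{n}
\end{equation}
nodes (cf. e.g. \cite[Section 3.8]{dun-xu:orthogonal}), and Berens, Schmid and Xu attained this bound by lifting the Gauss quadrature for $\w$ to $n$ variables \cite{ber-sch-xu:multivariate}. Van Diejen and Emsiz extended the lifting to quadratures of lower degree, and they used it to integrate rational functions
\begin{equation}\label{rational}
f_{\bz}(\bx):=\frac{f(\bx)}{\prod_{1\leq r\leq d}\prod_{1\leq j\leq n}(z_r-x_j)}\qquad \bigl(f\in\mathbb{P}^{(D,n)}\bigr)
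\end{equation}
by explicit rules against the unitary Jacobi ensembles of the classical compact groups \cite{die-ems:exact,die-ems:jacobi} (cf. also \cite{die-ems:hall} for poles on other hyperplanes). In these rules the poles $\bz=(z_1,\ldots,z_d)$ are prescribed. The denominator can then be absorbed into $\w$, so $G(D)$ nodes still suffice. However, the nodes move with $\bz$, and $f$ must be sampled anew for every choice of the poles. This matters when the poles are the variables of the problem, as they are in averages of ratios of characteristic polynomials \cite{bai-dei-str:products,fyo-str:exact}.

The purpose of this note is to find the exact cost of not prescribing the poles. We ask for a single set of nodes that carries, for every $\bz$ with components outside $[a,b]$, a rule that is exact for the functions \eqref{rational}. The weights are allowed to depend on $\bz$. The least size of such a set lies between $G(D)$ and the number $\binom{D+n}{n}$ of nodes of an interpolatory rule. These two bounds differ by a factor that tends to $2^n$ as $D\to\infty$, and we are not aware of better ones in the literature. (For $n=1$, interpolatory rules for integrands with poles are treated in \cite{mon:quadrature}, and nodes shared by several weight functions in \cite{bor:class}.)

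We will show that for every continuous, positive and integrable $\w$ on a bounded interval, for every $D\geq 0$, and for $1\leq d\leq n$, the minimum is equal to
\begin{equation}\label{count}
N_d(D):=\sum_{0\leq j\leq d}\binom{d}{j}G(D-j),
\end{equation}
where $G(k):=0$ for $k<0$. In particular, $N_d(D)\leq 2^dG(D)$ in every dimension, and $N_d(D)/G(D)\to 2^d$ as $D\to\infty$. Asymptotically, each free pole thus doubles the number of nodes, until the interpolatory value $N_n(D)=\binom{D+n}{n}$ is reached. For $n=10$ and $D=9$, for instance, prescribed poles require $1001$ nodes and interpolation requires $92378$, while the minima for one, two and three free poles are $2002$, $3289$ and $5148$.

In Section \ref{sec2} we prove the lower bound. It allows complex nodes and weights, and it already applies when the poles are drawn from a list of $D+d$ real numbers, however close together. In Section \ref{sec3} the bound is attained by a linear combination of at most $2^d$ lifted Gauss rules, one for each divisor of a fixed reference denominator. We also show that the minimum can be attained with weights that are positive near any given configuration of distinct real poles. Finally, Section \ref{sec4} treats the unitary Jacobi ensembles of \cite{die-ems:jacobi} for $n\geq 2$. There we give nodes and weights in closed form, for a rule that is minimal if $d\leq 2$ and asymptotically minimal for all $d\leq n$. Two auxiliary facts about Schur polynomials are verified in Appendix \ref{app}.

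\section{Lower bound for the number of nodes}\label{sec2}
Throughout, $\w$ is continuous, positive and integrable on a bounded interval $]a,b[$, and $\Omega:=\mathbb{C}\setminus[a,b]$. Unless stated otherwise, $n$, $D$ and $d$ are integers with
\begin{equation*}
D\geq 0\quad\text{and}\quad 1\leq d\leq n .
\end{equation*}
We say that a finite set $X\subset\mathbb{C}^n$ \emph{serves} $\bz\in\Omega^d$ if there are $c_{\bx}\in\mathbb{C}$ such that
\begin{equation}\label{serve}
\cI(f_{\bz})=\sum_{\bx\in X}c_{\bx}f(\bx)\qquad\text{for all } f\in\mathbb{P}^{(D,n)} .
\end{equation}
The nodes of any exact cubature rule for the functions $f_{\bz}$ have this property. Conversely, for $X\subset[a,b]^n$ Eq. \eqref{serve} is a cubature rule for $f_{\bz}$ with \emph{weights} $c_{\bx}\prod_{r,j}(z_r-x_j)$. By linear algebra, $X$ serves $\bz$ if and only if
\begin{equation}\label{serve-dual}
\cI(f_{\bz})=0\quad\text{for all $f\in\mathbb{P}^{(D,n)}$ that vanish on $X$}.
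\end{equation}
Since $\cI(f_{\bz})$ is holomorphic in $\bz\in\Omega^d$, the points served by $X$ form a closed subset of $\Omega^d$. We call $X$ \emph{universal} if it serves all of $\Omega^d$.

Let $p_0,p_1,\ldots$ be the orthonormal polynomials for $\w$, let $V(\bx):=\prod_{j<k}(x_j-x_k)$, and let $\Lambda$ be the set of partitions $\lambda=(\lambda_1\geq\cdots\geq\lambda_n\geq 0)$, with the convention that $\lambda_{n+1}=0$. The symmetric polynomials
\begin{equation}\label{P}
P_\lambda(\bx):=\frac{\det\bigl[p_{\lambda_j+n-j}(x_k)\bigr]_{1\leq j,k\leq n}}{V(\bx)}\qquad(\lambda\in\Lambda)
\end{equation}
satisfy $\cI(P_\lambda P_\mu)=\delta_{\lambda,\mu}$, and those with $\lambda_1\leq k$ form a basis of $\mathbb{P}^{(k,n)}$ (cf. \cite{ber-sch-xu:multivariate} and \cite[Proposition 3.1, Lemma 4.1]{die-ems:exact}). We will need the spaces
\begin{subequations}
\begin{align}
\mathbb{H}_j&:=\operatorname{Span}\{P_\lambda\mid\lambda\in\Lambda,\ \lambda_{d+1}\leq j\}\qquad (j\geq 0),\label{H}\\
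\mathbb{V}&:=\operatorname{Span}\{P_\lambda\mid\lambda\in\Lambda,\ \lambda_1+\lambda_{d+1}\leq D\}\subseteq\mathbb{P}^{(D,n)} .\label{V}
\end{align}
\end{subequations}

For $\bz\in\Omega^d$ with distinct components, put
\begin{equation*}
g_k(x):=\frac{1}{z_k-x}\quad(1\leq k\leq d),\qquad g_k(x):=p_{n-k}(x)\quad(d<k\leq n).
\end{equation*}
By partial fractions, these functions span the same space as the $n$ functions $x^{i}/\prod_r(z_r-x)$, $0\leq i<n$. Hence there is a constant $C(\bz)\neq 0$ such that
\begin{subequations}
\begin{equation}\label{cauchy-vdm}
\frac{V(\bx)}{\prod_{r,j}(z_r-x_j)}=C(\bz)\det\bigl[g_k(x_j)\bigr]_{1\leq j,k\leq n}.
\end{equation}
Andr\'eief's formula states that
\begin{equation*}
\frac{1}{n!}\int\det[u_j(x_k)]\det[v_j(x_k)]\,\dd\mu(x_1)\cdots\dd\mu(x_n)=\det\Bigl[\int u_jv_k\,\dd\mu\Bigr]
\end{equation*}
for any measure $\mu$ and $u_1,v_1,\ldots,u_n,v_n\in L^2(\mu)$ (cf. e.g. \cite[Lemma 3.1]{bai-dei-str:products}). Together with Eqs. \eqref{P} and \eqref{cauchy-vdm} it gives
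\begin{equation}\label{det-formula}
\cI\bigl((P_\lambda)_{\bz}\bigr)=C(\bz)\det\left[\int_a^b p_{\lambda_j+n-j}(x)g_k(x)\w(x)\,\dd x\right]_{1\leq j,k\leq n}.
\end{equation}
\end{subequations}
The first $d$ columns of this matrix consist of values of the Cauchy transforms
\begin{equation*}
h_i(z):=\int_a^b\frac{p_i(x)\w(x)}{z-x}\,\dd x .
\end{equation*}
Determinants of this kind, and the use of partial fractions to obtain them, are well known from the work of Uvarov \cite{uva:connection} and from the formulas for ratios of characteristic polynomials in \cite{bai-dei-str:products,fyo-str:exact}. Here they allow us to remove the poles from the problem.

\begin{proposition}[Criterion for Universality]\label{criterion:prp}
Let $\Sigma$ be any set of $D+d$ real numbers outside $[a,b]$. For a finite set $X\subset\mathbb{C}^n$ the following are equivalent:
\begin{itemize}
\item[(i)] $X$ is universal;
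\item[(ii)] $X$ serves every $\bz\in\Sigma^d$ with distinct components;
\item[(iii)] if $f\in\mathbb{P}^{(D,n)}$ vanishes on $X$, then $\cI(fh)=0$ for all $h\in\mathbb{H}_0$.
\end{itemize}
\end{proposition}

\begin{proof}
For $k>d$ the entry $(j,k)$ in Eq. \eqref{det-formula} equals $\delta_{\lambda_j+n-j,\,n-k}$. The determinant therefore vanishes unless all of $0,\ldots,n-d-1$ occur among the numbers $\lambda_j+n-j$, that is, unless $\lambda_{d+1}=0$. In the latter case the matrix is block triangular. For $f\in\mathbb{P}^{(D,n)}$ and distinct $z_1,\ldots,z_d$ we thus obtain
\begin{equation}\label{expansion}
\cI(f_{\bz})=C(\bz)\sum_{\lambda_1\leq D,\ \lambda_{d+1}=0}\cI(fP_\lambda)\det\bigl[h_{\lambda_j+n-j}(z_r)\bigr]_{1\leq j,r\leq d}.
\end{equation}
If (iii) holds, then Eqs. \eqref{serve-dual} and \eqref{expansion} show that $X$ serves a dense subset of $\Omega^d$, so (i) follows. It is clear that (i) implies (ii).

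To deduce (iii) from (ii), we first check that the real square matrix
\begin{equation*}
H:=\bigl[h_i(z)\bigr]_{n-d\leq i<n+D,\ z\in\Sigma}
\end{equation*}
is invertible. Let $u$ be a real linear combination of $p_{n-d},\ldots,p_{n+D-1}$ that is orthogonal with respect to $\w$ to $1/(z-x)$ for all $z\in\Sigma$, and let $q(x):=\prod_{z\in\Sigma}(z-x)$. The function $u/q$ is a linear combination of these simple fractions and a polynomial of degree less than $n-d$, to which $u$ is orthogonal as well. Hence $\int_a^b (u^2/q)\,\w\,\dd x=0$. As $q$ has constant sign on $[a,b]$, this forces $u=0$.

When $\lambda$ runs through the range of summation in Eq. \eqref{expansion}, the set $\{\lambda_j+n-j\mid 1\leq j\leq d\}$ runs through all $d$-element subsets of $\{n-d,\ldots,n+D-1\}$. So if (ii) holds and $f$ vanishes on $X$, then the vector of the coefficients $\cI(fP_\lambda)$ in Eq. \eqref{expansion} is annihilated by the matrix of all $d\times d$ minors of $H$. That matrix represents the $d$th exterior power of $H$ and is invertible, so the coefficients vanish. For $\lambda_1>D$ one has $\cI(fP_\lambda)=0$ by orthogonality.
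\end{proof}

Condition (iii) involves only $\binom{D+d}{d}$ nonzero linear functionals on $\mathbb{P}^{(D,n)}$. It nevertheless forces of the order of $D^n$ nodes, because the polynomials vanishing on $X$ form an ideal.

\begin{theorem}[Lower Bound]\label{lower:thm}
If $X\subset\mathbb{C}^n$ satisfies one of the conditions in Proposition \ref{criterion:prp}, then no nonzero polynomial in $\mathbb{V}$ \eqref{V} vanishes on $X$. Consequently,
\begin{equation}\label{lower}
|X|\geq\dim\mathbb{V}=N_d(D).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $f\in\mathbb{V}\setminus\{0\}$ vanishes on $X$. Among the partitions with $\cI(fP_\lambda)\neq 0$, choose one for which $k:=\lambda_1$ is maximal. Then $f\in\mathbb{P}^{(k,n)}$, and $\lambda_{d+1}\leq D-k$ by the definition of $\mathbb{V}$. For any $g\in\mathbb{P}^{(D-k,n)}$ the product $fg$ lies in $\mathbb{P}^{(D,n)}$ and vanishes on $X$. Condition (iii) therefore yields
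\begin{equation*}
\cI(fgh)=0\qquad\text{for all } g\in\mathbb{P}^{(D-k,n)},\ h\in\mathbb{H}_0 .
\end{equation*}
By Lemma \ref{hook:lem} in Appendix \ref{app}, the span of the products $gh$ contains $\mathbb{H}_{D-k}$, and in particular it contains $P_\lambda$. Thus $\cI(fP_\lambda)=0$, which is a contradiction.

It remains to compute $\dim\mathbb{V}$. A partition corresponds to an arbitrary vector of nonnegative integers $\nu_i=\lambda_i-\lambda_{i+1}$ ($1\leq i\leq n$), and
\begin{equation*}
\lambda_1+\lambda_{d+1}=\nu_1+\cdots+\nu_d+2(\nu_{d+1}+\cdots+\nu_n).
\end{equation*}
Write $\nu_i=2\kappa_i+\iota_i$ with $\iota_i\in\{0,1\}$ for $i\leq d$, and $\nu_i=\kappa_i$ for $i>d$. There are $\binom{d}{j}$ vectors $(\iota_1,\ldots,\iota_d)$ with sum $j$. For each of them the constraint reads $2(\kappa_1+\cdots+\kappa_n)\leq D-j$, which has $G(D-j)$ solutions.
\end{proof}

The proof refines the classical argument for the bound \eqref{gauss-count}, in which a polynomial vanishing on the nodes is shown to be orthogonal to itself. The gain comes from adapting the degree of the multiplier $g$ to that of $f$.

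\begin{remark}\label{uncertainty:rem}
The set $\Sigma$ plays no special role. By Eq. \eqref{serve-dual} and the identity theorem on the connected set $\Omega^d$, a set $X$ is also universal as soon as it serves a nonempty open subset of $(\mathbb{R}\setminus[a,b])^d$. An arbitrarily small uncertainty in each of $d$ real poles thus costs as many nodes as complete ignorance of their positions.
\end{remark}

\begin{remark}\label{many-poles:rem}
For $d=n$ one has $\mathbb{V}=\mathbb{P}^{(D,n)}$, so $N_n(D)=\binom{D+n}{n}$. This remains the minimum for $d>n$. Indeed, multiplying Eq. \eqref{serve-dual} by $z_d^n$ and letting $z_d\to\infty$ shows that a universal set for $d$ poles is universal for $d-1$ poles, while any unisolvent set for $\mathbb{P}^{(D,n)}$ is universal for all $d$.
\end{remark}

\section{Minimal cubature by combining lifted quadrature rules}\label{sec3}
Let $\ell(u)=\sum_{1\leq l\leq K}\w_l\,u(y_l)$ be a quadrature rule with positive weights $\w_l$ on $K\geq 0$ nodes $a\leq y_1<\cdots<y_K\leq b$. Following \cite{ber-sch-xu:multivariate} and \cite[Section 2]{die-ems:jacobi}, we define its \emph{lift} to be the cubature rule on $\binom{K}{n}$ nodes given by
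\begin{equation}\label{lift}
\cI_\ell(R):=\sum_{K\geq l_1>\cdots>l_n\geq 1}R(y_{l_1},\ldots,y_{l_n})\,V(y_{l_1},\ldots,y_{l_n})^2\,\w_{l_1}\cdots\w_{l_n} .
\end{equation}
(The sum is empty if $K<n$.) We call $\ell$ \emph{admissible} if $\ell(u)=\int_a^bu\,\w\,\dd x$ for all polynomials $u$ of degree at most
\begin{equation*}
D^*:=D+2n-d-2 .
\end{equation*}
Notice that $D^*\geq-1$. The lift of an admissible rule is in general not exact for $f_{\bz}$. Its error, however, depends on $\ell$ only through $d$ values of the holomorphic function
\begin{equation}\label{error}
\cE_\ell(z):=\ell\Bigl(\frac{1}{z-x}\Bigr)-\int_a^b\frac{\w(x)}{z-x}\,\dd x\qquad(z\in\Omega),
\end{equation}
and it is affine in each of these values. We write $[d]:=\{1,\ldots,d\}$.

\begin{proposition}[Error of a Lifted Rule]\label{error:prp}
Let $f\in\mathbb{P}^{(D,n)}$, and let $\bz\in\Omega^d$ have distinct components. There are constants $A_T$, independent of $\ell$, such that for every admissible rule $\ell$
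\begin{equation}\label{multi-affine}
\cI_\ell(f_{\bz})=\cI(f_{\bz})+\sum_{\emptyset\neq T\subseteq[d]}A_T\prod_{r\in T}\cE_\ell(z_r).
\end{equation}
\end{proposition}

\begin{proof}
We may take $f=P_\lambda$ with $\lambda_1\leq D$. Andr\'eief's formula for the discrete measure of $\ell$ gives, as in Eq. \eqref{det-formula},
\begin{equation*}
\cI_\ell(f_{\bz})=C(\bz)\det\bigl[\ell(p_{\lambda_j+n-j}\,g_k)\bigr]_{1\leq j,k\leq n}.
\end{equation*}
Let $i=\lambda_j+n-j\leq D+n-1$. For $k>d$ the polynomial $p_ig_k$ has degree at most $D^*$, so the $k$th column is the same as in Eq. \eqref{det-formula}. For $k\leq d$ the polynomial $(p_i(x)-p_i(z_k))/(z_k-x)$ has degree at most $D+n-2\leq D^*$, whence
\begin{equation*}
\ell(p_ig_k)=h_i(z_k)+p_i(z_k)\,\cE_\ell(z_k).
\end{equation*}
Eq. \eqref{multi-affine} now follows from the multilinearity of the determinant in its first $d$ columns.
\end{proof}

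The $2^d-1$ constants $A_T$ can be eliminated between $2^d$ lifted rules. To reach the lower bound, these rules must have the right sizes. For $S\subseteq[d]$ we put
\begin{equation}\label{mS}
m_S:=\Bigl\lfloor\frac{D-d+|S|}{2}\Bigr\rfloor,\qquad K_S:=m_S+n,\qquad\text{so that}\quad 2K_S\geq D^*+1+|S|\geq|S| .
\end{equation}
Given admissible rules $\ell_S$ ($S\subseteq[d]$), we abbreviate $\cI_S:=\cI_{\ell_S}$ and $\cE_S:=\cE_{\ell_S}$, and we consider the square linear system
\begin{equation}\label{system}
\sum_{S\subseteq[d]}\theta_S\prod_{r\in T}\cE_S(z_r)=\delta_{T,\emptyset}\qquad(T\subseteq[d]).
\end{equation}

\begin{proposition}[Combination of Lifted Rules]\label{combine:prp}
For each $S\subseteq[d]$ let $\ell_S$ be an admissible rule with $K_S$ nodes, and assume that the system \eqref{system} is nonsingular for at least one $\bz\in\Omega^d$. Then the nodes of the lifts $\cI_S$ together form a universal set of exactly $N_d(D)$ points. Moreover, the components $\theta_S(\bz)$ of the solution with $m_S\geq 0$ extend holomorphically to $\Omega^d$, and
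\begin{equation}\label{rule}
\cI(f_{\bz})=\sum_{S\subseteq[d],\ m_S\geq 0}\theta_S(\bz)\,\cI_S(f_{\bz})\qquad\text{for all } f\in\mathbb{P}^{(D,n)},\ \bz\in\Omega^d .
\end{equation}
\end{proposition}

\begin{proof}
The determinant of the system is holomorphic on $\Omega^d$ and not identically zero. The points with distinct components at which it does not vanish therefore form a dense subset $\Omega'\subset\Omega^d$. For $\bz\in\Omega'$, Eq. \eqref{rule} follows upon multiplying Eq. \eqref{multi-affine} for $\ell_S$ by $\theta_S(\bz)$ and summing over $S$, since $\cI_S=0$ when $m_S<0$. Hence the union $X$ of the lifted node sets serves $\Omega'$, so it is universal.

The lift $\cI_S$ has $\binom{K_S}{n}=G(D-d+|S|)$ nodes, and these numbers add up to $N_d(D)$. By Theorem \ref{lower:thm} we must have $|X|=N_d(D)$. The lifted node sets are thus disjoint, and the restriction map $\mathbb{V}\to\mathbb{C}^X$ is bijective. If $m_S\geq 0$, pick a node of $\cI_S$, and let $f\in\mathbb{V}$ be equal to $1$ at this node and to $0$ at all other points of $X$. For $\bz\in\Omega'$, Eq. \eqref{rule} then gives $\theta_S(\bz)=\cI(f_{\bz})/\cI_S(f_{\bz})$. The denominator consists of a single term, which is holomorphic and nowhere zero on $\Omega^d$. This provides the extension of $\theta_S$, and Eq. \eqref{rule} extends to $\Omega^d$ by continuity.
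\end{proof}

Suitable rules $\ell_S$ are supplied by the Gauss quadratures for rational functions with prescribed poles (cf. e.g. \cite{gau:rational}). Fix distinct real numbers $t_1,\ldots,t_d$ outside $[a,b]$, and let $q_S(x):=\prod_{r\in S}(t_r-x)$. If $y_{S,l}$ and $\mathrm{v}_{S,l}$ denote the nodes and the weights of the $K_S$-point Gauss rule for $\w/|q_S|$, then the rule
\begin{equation}\label{rational-gauss}
\ell_S(u):=\sum_{1\leq l\leq K_S}\mathrm{v}_{S,l}\,|q_S(y_{S,l})|\,u(y_{S,l})
\end{equation}
integrates $u$ exactly against $\w$ whenever $q_Su$ is a polynomial of degree less than $2K_S$. For $m_S\geq 0$, its lift is the Gaussian cubature rule of degree $2m_S+1$ for the prescribed poles $t_r$, $r\in S$.

\begin{theorem}[Minimal Universal Cubature Rule]\label{minimal:thm}
For any choice of distinct real $t_1,\ldots,t_d$ outside $[a,b]$, the rules \eqref{rational-gauss} satisfy the assumptions of Proposition \ref{combine:prp}. The least cardinality of a universal set is therefore equal to $N_d(D)$ \eqref{count}, and it is attained by the rule \eqref{rule} with all nodes in $]a,b[^n$.
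\end{theorem}

\begin{proof}
The rule $\ell_S$ is admissible because $D^*+|S|<2K_S$ by Eq. \eqref{mS}. Let $\psi_S(x):=\prod_l(x-y_{S,l})$. As $|S|\leq 2K_S$, the rule is exact for
\begin{equation*}
u(x)=\frac{\psi_S(z)^2q_S(x)-q_S(z)\psi_S(x)^2}{(z-x)\,q_S(x)}\qquad(z\in\Omega).
\end{equation*}
On the nodes this function agrees with $\psi_S(z)^2/(z-x)$, so
\begin{equation}\label{gauss-error}
\cE_S(z)=-\frac{q_S(z)}{\psi_S(z)^2}\int_a^b\frac{\psi_S(x)^2\,\w(x)}{(z-x)\,q_S(x)}\,\dd x .
\end{equation}
For real $z\in\Omega$ the integrand does not change sign. Hence
\begin{equation}\label{zero-pattern}
\cE_S(t_r)=0\quad\Longleftrightarrow\quad r\in S .
\end{equation}
At $\bz=\bt:=(t_1,\ldots,t_d)$, the coefficient of $\theta_S$ in the equation labeled by $T$ is thus nonzero precisely when $S\subseteq[d]\setminus T$. If the equations are relabeled by the complements $[d]\setminus T$, the system \eqref{system} becomes triangular with respect to inclusion, with nonzero diagonal entries.
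\end{proof}

Since each lift has positive weights, the signs of the weights in Eq. \eqref{rule} are those of the coefficients $\theta_S(\bz)$. The next theorem shows that positivity requires no additional nodes near distinct real poles, but that it cannot be imposed everywhere once there are two poles.

\begin{theorem}[Positivity of the Weights]\label{positive:thm}
\mbox{}
\begin{itemize}
\item[(i)] Let $\bt\in(\mathbb{R}\setminus[a,b])^d$ have distinct components. There is a universal set of $N_d(D)$ nodes in $]a,b[^n$ whose weights are positive for all real $\bz$ in some neighborhood of $\bt$ (which may depend on $\w$, $n$ and $D$).
\item[(ii)] If $d=1$ and $D\geq 1$, there is a universal set of $N_1(D)$ nodes in $[a,b]^n$ whose weights are positive for all real $z_1\notin[a,b]$.
\item[(iii)] If $d\geq 2$ and $D\geq 2$, no finite subset of $[a,b]^n$ serves with nonnegative weights all those $\bz\in\Omega^d$ whose nonreal components occur in conjugate pairs.
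\end{itemize}
\end{theorem}

\begin{proof}
(i) The fractions $1/(t_r-x)$ are linearly independent modulo polynomials. There exist therefore continuous real functions $\phi_1,\ldots,\phi_d$ on $[a,b]$ that are orthogonal with respect to $\w$ to all polynomials of degree at most $D^*$, and such that $\int_a^b\phi_s(x)(t_r-x)^{-1}\w(x)\,\dd x=\delta_{r,s}$. Given real numbers $\alpha_{S,r}$ ($r\in S\subseteq[d]$) and a small $\eta\geq 0$, we build the rule \eqref{rational-gauss} from the positive weight function
\begin{equation*}
\w(x)\Bigl(1+\eta\sum_{r\in S}\alpha_{S,r}\phi_r(x)\Bigr)
\end{equation*}
instead of $\w$. The resulting rule is still admissible for $\w$. Let $\cE_S^\eta$ be its error \eqref{error} relative to $\w$. Eq. \eqref{zero-pattern} for the perturbed weight function shows that $\cE^\eta_S(t_r)=\eta\,\alpha_{S,r}$ for $r\in S$. For $r\notin S$ the value $\cE_S^\eta(t_r)$ is continuous in $\eta$, because Gauss rules depend continuously on the moments, and
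\begin{equation*}
\beta_S:=\prod_{r\notin S}\cE_S^0(t_r)\neq 0 .
\end{equation*}

In the system \eqref{system} at $\bz=\bt$, substitute $\theta_S=\eta^{d-|S|}\vartheta_S$ and divide the equation labeled by $T$ by $\eta^{|T|}$. The right-hand sides do not change, and the coefficient of $\vartheta_S$ becomes
\begin{equation*}
\eta^{d-|S\cup T|}\prod_{r\in T\cap S}\alpha_{S,r}\prod_{r\in T\setminus S}\cE^\eta_S(t_r).
\end{equation*}
In terms of $U=[d]\setminus T$, the system thus converges for $\eta\to 0$ to
\begin{equation}\label{limit-system}
\sum_{S\supseteq U}\vartheta_S\,\beta_S\prod_{r\in S\setminus U}\alpha_{S,r}=\delta_{U,[d]}\qquad(U\subseteq[d]),
\end{equation}
which is triangular and nonsingular. We now choose the $\alpha_{S,r}$ so that its solution is $\vartheta_S=1$ for all $S$. The equation for $U=[d]$ holds because $\beta_{[d]}=1$. Any other equation involves only those $\alpha_{S,r}$ for which $S\setminus\{r\}\supseteq U$, and the ones with $S\setminus\{r\}=U$ enter only through the nonzero linear form $\sum_{r\notin U}\beta_{U\cup\{r\}}\alpha_{U\cup\{r\},r}$. The equations can therefore be met one after the other, in order of decreasing $|U|$.

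With this choice and $\eta>0$ sufficiently small, the system \eqref{system} is nonsingular at $\bt$ and has a positive solution. The same is then true for real $\bz$ near $\bt$, and Proposition \ref{combine:prp} applies.

(ii) For $D=2m+1$, let $\ell_\emptyset$ and $\ell_{\{1\}}$ be the two Gauss--Radau rules for $\w$ with $m+n$ nodes. For $D=2m$, take the Gauss rule with $m+n-1$ nodes and the Gauss--Lobatto rule with $m+n$ nodes, respectively. These rules have positive weights and are exact in degree $D^*=D+2n-3$ (cf. e.g. \cite{gau:survey}). Let $\omega_S(x)$ be the product of the factors $(x-y)^2$ over the interior nodes $y$ of $\ell_S$, multiplied by $x-a$ if $a$ is a node and by $b-x$ if $b$ is a node. Its degree is $D^*+1$, so $\ell_S$ is exact for $(\omega_S(z)-\omega_S(x))/(z-x)$, and
\begin{equation*}
\cE_S(z)=-\frac{1}{\omega_S(z)}\int_a^b\frac{\omega_S(x)\w(x)}{z-x}\,\dd x .
\end{equation*}
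For real $z\in\Omega$ the two integrals have the same sign, whereas $\omega_\emptyset(z)\omega_{\{1\}}(z)$ has the sign of $(z-a)(b-z)<0$. Hence $\cE_\emptyset(z)\cE_{\{1\}}(z)<0$. The system \eqref{system} is then nonsingular with a positive solution, and Proposition \ref{combine:prp} applies again.

(iii) Suppose that $X$ is such a set, and pick $y\in\,]a,b[$ different from all coordinates of its points. The polynomial $f(\bx)=\prod_j(y-x_j)^2$ belongs to $\mathbb{P}^{(D,n)}$ and is bounded below on $X$ by some $c>0$. Let $\bz=(y+i\eta,y-i\eta,b+1,\ldots,b+1)$ with $\eta>0$. Since the denominator is positive on the cube, nonnegative weights imply that $\cI(f_{\bz})\geq c\,\cI(1_{\bz})$. The left-hand side is at most $\cI(1)$. The right-hand side tends to infinity for $\eta\to 0$, by monotone convergence, since $\w(x)/(y-x)^2$ is not integrable near $y$.
\end{proof}

\section{Closed formulas for unitary Jacobi ensembles}\label{sec4}
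We now turn to the densities considered in \cite{die-ems:jacobi}, which come from the Haar measures of the orthogonal and the compact symplectic groups. For $\epsilon_\pm\in\{0,1\}$ and $\bxi\in[0,\pi]^n$ they read
\begin{subequations}
\begin{equation}\label{rho}
\rho_\epsilon(\bxi):=V(\cos\xi_1,\ldots,\cos\xi_n)^2\prod_{1\leq j\leq n}\varrho(\cos\xi_j),
\end{equation}
where $\varrho(x):=2^{\epsilon_++\epsilon_-}(1+\epsilon_+x)(1-\epsilon_-x)$. The integrands are of the form
\begin{equation}\label{R}
R(\bxi)=\frac{f(\cos\xi_1,\ldots,\cos\xi_n)}{\prod_{1\leq r\leq d}\prod_{1\leq j\leq n}(1-2a_r\cos\xi_j+a_r^2)}\qquad\bigl(f\in\mathbb{P}^{(D,n)}\bigr).
\end{equation}
\end{subequations}
For a positive integer $L$ we introduce the grid
\begin{subequations}
\begin{equation}\label{grid}
\Gamma_L:=\{\bk\in\mathbb{Z}^n\mid L-\epsilon_+\geq k_1>\cdots>k_n\geq\epsilon_-,\ \ k_1\equiv\cdots\equiv k_n\bmod 2\}
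\end{equation}
and the sum
\begin{equation}\label{T}
\cT_L(R):=\frac{1}{2L^n}\sum_{\bk\in\Gamma_L}\frac{\prod_{1\leq r\leq d}\bigl(1-(-1)^{k_1}a_r^L\bigr)}{2^{\delta_{k_1,L}+\delta_{k_n,0}}}\,
R\Bigl(\frac{\pi\bk}{L}\Bigr)\rho_\epsilon\Bigl(\frac{\pi\bk}{L}\Bigr).
\end{equation}
Finally, we write $a_T:=\prod_{r\in T}a_r$ and define coefficients $\gamma_i$ by
\begin{equation}\label{gamma}
\sum_{0\leq i<2^{d-1}}\gamma_i\,t^i:=\prod_{\substack{\emptyset\neq T\subseteq[d]\\ |T|\text{ even}}}\frac{t-a_T}{1-a_T}.
\end{equation}
\end{subequations}

\begin{theorem}[Universal Rule for Unitary Jacobi Ensembles]\label{jacobi:thm}
Let $n\geq 2$, $1\leq d\leq n$, $D\geq 0$, and
\begin{equation*}
L_0:=D+2n-d-1+\epsilon_++\epsilon_- .
\end{equation*}
For all complex $a_1,\ldots,a_d$ with $|a_r|<1$ and all $R$ of the form \eqref{R}, one has
\begin{equation}\label{jacobi-rule}
\frac{1}{(2\pi)^n\,n!}\int_0^\pi\cdots\int_0^\pi R(\bxi)\rho_\epsilon(\bxi)\,\dd\xi_1\cdots\dd\xi_n=\sum_{0\leq i<2^{d-1}}\gamma_i\,\cT_{L_0+i}(R).
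\end{equation}
The nodes do not depend on $a_1,\ldots,a_d$. Their number equals the minimum $N_d(D)$ if $d\leq 2$. For any fixed $d\leq n$, it is $(1+O(1/D))N_d(D)$ as $D\to\infty$.
\end{theorem}

\begin{proof}
In the variables $x_j=\cos\xi_j$ the left-hand side is $\cI(R)$, for the weight function $\w(x)=\varrho(x)/(2\pi\sqrt{1-x^2})$ on $]-1,1[$. Both sides of Eq. \eqref{jacobi-rule} are continuous in the parameters, so we may assume that the $a_r$ are distinct and nonzero. Then the points $z_r=\frac12(a_r+a_r^{-1})\in\Omega$ are distinct, and $R$ is a constant multiple of $f_{\bz}$.

For $L\geq L_0\geq 1$ and $\sigma=\pm1$, consider the trapezoidal rule
\begin{equation*}
\tau_{L,\sigma}(u):=\frac{1}{2L}\sum_{\zeta^L=\sigma}u\Bigl(\frac{\zeta+\zeta^{-1}}{2}\Bigr)
=\frac1L\sum_{\substack{0\leq k\leq L\\ (-1)^k=\sigma}}\frac{u\bigl(\cos(\pi k/L)\bigr)}{2^{\delta_{k,L}+\delta_{k,0}}} .
\end{equation*}
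The average of $\zeta^s$ over the roots of $\zeta^L=\sigma$ is $\sigma^{s/L}$ if $L$ divides $s$, and it is zero otherwise. Hence $\tau_{L,\sigma}(u)=\frac{1}{2\pi}\int_0^\pi u(\cos\xi)\,\dd\xi$ for polynomials of degree less than $L$, while for
\begin{equation*}
\frac{1}{z_r-\frac12(\zeta+\zeta^{-1})}=\frac{2a_r}{1-a_r^2}\sum_{s\in\mathbb{Z}}a_r^{|s|}\zeta^s
\end{equation*}
the error is a geometric series in $\sigma a_r^L$. (This is the familiar aliasing formula, cf. e.g. \cite{tre-wei:trapezoidal}.) The rule $\ell_{L,\sigma}(u):=\tau_{L,\sigma}(\varrho u)$, with nodes of weight zero omitted, is admissible because $D^*+\epsilon_++\epsilon_-<L$. Since the polynomial $(\varrho(x)-\varrho(z_r))/(z_r-x)$ has degree less than $L$, its error \eqref{error} is
\begin{equation*}
\cE_{\ell_{L,\sigma}}(z_r)=\frac{2a_r\varrho(z_r)}{1-a_r^2}\cdot\frac{\sigma a_r^L}{1-\sigma a_r^L}.
\end{equation*}
We insert this into Eq. \eqref{multi-affine} and clear the denominators. The result is affine in each of the quantities $\sigma a_r^L$, with constant term $\cI(R)$:
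\begin{equation*}
\cI_{\ell_{L,\sigma}}(R)\prod_{1\leq r\leq d}(1-\sigma a_r^L)=\cI(R)+\sum_{\emptyset\neq T\subseteq[d]}B_T\,\sigma^{|T|}a_T^L .
\end{equation*}
Here the $B_T$ depend neither on $L$ nor on $\sigma$. The mean of the left-hand side over $\sigma=\pm 1$ is $\cT_L(R)$, so
\begin{equation}\label{richardson}
\cT_L(R)=\cI(R)+\sum_{\substack{\emptyset\neq T\subseteq[d]\\ |T|\text{ even}}}B_T\,a_T^L\qquad(L\geq L_0).
\end{equation}
The polynomial \eqref{gamma} takes the value $1$ at $t=1$ and vanishes at all $a_T$ in this sum. Eq. \eqref{jacobi-rule} thus follows from Eq. \eqref{richardson}, as in Richardson extrapolation.

For $L=L_0+i$, the components of $\bk\in\Gamma_L$ are taken from $D+2n-d+i$ consecutive integers. Splitting these by parity gives
\begin{equation*}
|\Gamma_{L_0+i}|=G(D-d+i)+G(D-d+i+1).
\end{equation*}
The sum over $0\leq i<2^{d-1}$ equals $N_d(D)$ for $d=1$ and $d=2$, and in general it is $(1+O(1/D))\,2^dG(D)$, as is $N_d(D)$. The number of distinct nodes is at most this sum, and it is at least $N_d(D)$ by Theorem \ref{lower:thm}.
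\end{proof}

\begin{remark}\label{small-d:rem}
In the two minimal cases the right-hand side of Eq. \eqref{jacobi-rule} is
\begin{equation*}
\cT_{L_0}(R)\quad\text{for } d=1,\qquad\qquad
\frac{\cT_{L_0+1}(R)-a_1a_2\,\cT_{L_0}(R)}{1-a_1a_2}\quad\text{for } d=2 .
\end{equation*}
For $d=1$ the weights are positive whenever $-1<a_1<1$. As a simple illustration of the second formula, take $n=d=2$, $D=0$, $\epsilon_\pm=0$ and $f=1$. Then $\Gamma_1$ is empty, the only node is $\bxi=(\pi,0)$, and the rule returns
\begin{equation*}
\frac{1}{8(1-a_1^2)(1-a_1a_2)(1-a_2^2)} .
\end{equation*}
Up to the total mass $\frac18$, this is the classical value of the average of the function $1/\bigl(\det(1-a_1g)\det(1-a_2g)\bigr)$ over $g\in SO(4)$.
\end{remark}

\begin{remark}\label{blocks:rem}
The individual lifts $\cI_{\ell_{L,\sigma}}$ are not new. They are the pole-free rules of \cite[Section 3]{die-ems:jacobi}, which are associated with the discrete cosine and sine transforms (cf. also \cite{hri-mot:discrete}). For $d=2$, Theorem \ref{jacobi:thm} uses one rule of each of the four types that belong to a given $\rho_\epsilon$. For $d\geq 3$ the exact minimum is attained by Theorem \ref{minimal:thm} instead. If $n\geq 2$ and $D\geq d$, the lifts $\cI_S$ needed there are the Gaussian rules of \cite[Section 9]{die-ems:exact} and \cite[Section 3]{die-ems:jacobi}, whose nodes solve elementary transcendental equations.
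\end{remark}

\begin{remark}\label{characters:rem}
For $\epsilon_\pm=1$ the polynomials $P_\lambda$ are proportional to the irreducible characters of the compact symplectic group of rank $n$. In view of Proposition \ref{criterion:prp}(iii), Theorem \ref{minimal:thm} then has the following reading. To recover the coefficients of all characters with at most $d$ rows from an arbitrary linear combination of characters with $\lambda_1\leq D$, the least number of fixed conjugacy classes on which that combination must be sampled is $N_d(D)$.
\end{remark}

\appendix

\section{Two facts about Schur polynomials}\label{app}
Let $s_\lambda(\bx)=\det[x_k^{\lambda_j+n-j}]/V(\bx)$ denote the Schur polynomials, and write $\kappa\subseteq\lambda$ if $\kappa_j\leq\lambda_j$ for all $j$. Expanding each row of the determinant in Eq. \eqref{P} in monomials expresses $P_\lambda$ in terms of quotients $\det[x_k^{i_j}]/V(\bx)$ with distinct exponents $i_j\leq\lambda_j+n-j$. These inequalities persist when the exponents are sorted in decreasing order, and the sum of the exponents is maximal only if all inequalities are equalities. Hence $P_\lambda$ is a linear combination of the $s_\kappa$ with $\kappa\subseteq\lambda$, in which $s_\lambda$ has a nonzero coefficient. By this triangularity, the spaces \eqref{H} do not depend on $\w$:
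\begin{equation}\label{H-schur}
\mathbb{H}_j=\operatorname{Span}\{s_\lambda\mid\lambda\in\Lambda,\ \lambda_{d+1}\leq j\}.
\end{equation}

The second fact rests on the Pieri rule (cf. e.g. \cite[Chapter I.5]{mac:symmetric}). If $e_i\in\mathbb{P}^{(1,n)}$ is the $i$th elementary symmetric polynomial, this rule states that $e_is_\nu$ is the sum of the $s_\kappa$ over all $\kappa\in\Lambda$ obtained by adding $1$ to $i$ distinct components of $\nu$.

\begin{lemma}\label{hook:lem}
For $j\geq 0$, the span $\mathbb{M}_j$ of the products $gh$ with $g\in\mathbb{P}^{(j,n)}$ and $h\in\mathbb{H}_0$ contains $\mathbb{H}_j$.
\end{lemma}

\begin{proof}
We use Eq. \eqref{H-schur} and induction on $j$, the case $j=0$ being trivial. Let $j\geq 1$, and suppose that $s_\lambda\notin\mathbb{M}_j$ for some $\lambda$ with $\lambda_{d+1}\leq j$. Take the lexicographically least such $\lambda$. Since $\mathbb{H}_{j-1}\subseteq\mathbb{M}_{j-1}\subseteq\mathbb{M}_j$, we have $\lambda_{d+1}=j$. Let $i\geq d+1$ be the number of components of $\lambda$ that are at least $j$. Subtracting $1$ from each of these gives a partition $\nu$ with $\nu_{d+1}=j-1$. Then $s_\nu\in\mathbb{M}_{j-1}$, and therefore $e_is_\nu\in\mathbb{M}_j$. By the Pieri rule, $e_is_\nu-s_\lambda$ is a sum of Schur polynomials $s_\kappa$ for which $\kappa_{d+1}\leq j$ and $\kappa$ precedes $\lambda$ lexicographically. These belong to $\mathbb{M}_j$ by the choice of $\lambda$. Hence $s_\lambda\in\mathbb{M}_j$, a contradiction.
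\end{proof}

\end{document}
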